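\documentclass[aps,prx,onecolumn,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DKL}{D_{\mathrm{KL}}}
\newcommand{\DN}{D^{\mathrm{NML}}_{\mathrm{KL}}}
\newcommand{\DL}{\mathrm{DL}}
\newcommand{\COMP}{\mathrm{COMP}}
\newcommand{\Lc}{\mathcal{L}_{\mathrm{can}}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Description length gaps between canonical and microcanonical models of binary matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Soft and hard constraints define two maximum-entropy models of the same data, which can be compared through their Normalized Maximum Likelihood (NML) description lengths. For $n\times m$ binary matrices, Giuffrida, Squartini, Gr\"unwald and Garlaschelli found that the two lengths differ extensively when each row sum is constrained, and asked whether ensemble non-equivalence always has this effect. We study the relative entropy between the two NML distributions, which is the average difference of description lengths. We prove that: (i) for any $k$ linearly independent real linear constraints on the row sums and all large $m$, it is at least $0.134\,k-O(n(\ln\ln m)^2/\ln m)$, uniformly in $n$ and in the constraints, so that it is extensive whenever $k$ is extensive and $m$ is large enough; (ii) the constant $0.134$ cannot be raised above $\ln\pi-1\simeq0.145$, and ensemble non-equivalence alone does not imply an extensive difference; (iii) if all row and column sums are constrained and $m=\Theta(n)$, the leading terms of likelihood and complexity do not cancel, and the relative entropy equals $\frac38(n+m)\ln n+O(n\ln\ln n)$.
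\end{abstract}
\maketitle

\section{Introduction}

A maximum-entropy model keeps some chosen features of the data and randomizes the rest~\cite{jaynes}. The features may be fixed in expectation, which gives a canonical model, or in every configuration, which gives a microcanonical one. The resulting ensembles are called equivalent when their relative entropy grows more slowly than the size of the system~\cite{touchette}. Equivalence fails for many networks and matrices with local constraints~\cite{squartini,covariance,zhang}.

Relative entropy only compares how well the two models fit. To choose between them one must also account for their complexity. Giuffrida \emph{et al.}~\cite{source} did so with the Minimum Description Length (MDL) principle, using the Normalized Maximum Likelihood (NML). They showed that the microcanonical model has both the larger likelihood and the larger complexity, and that the difference of description lengths is subextensive under ensemble equivalence. They also solved the model of $n\times m$ binary matrices in which each row sum is constrained. There, for $m=\Theta(n)$, the terms of order $n\ln n$ cancel and a difference of order $n$ survives. This led them to define equivalence on the model level, and to ask whether it implies ensemble equivalence.

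Their evidence that the difference persists comes from a model with independent rows, in which the calculation reduces to a single row. Once constraints overlap, neither complexity has a closed form in general. Later work on e-values treats tests between models with different constraints~\cite{evalues}. Canonical models with linear constraints are logistic regressions, whose complexity has been studied through the Fisher volume~\cite{dowty}, asymptotically~\cite{jacquet}, and by finite-sample bounds for arbitrary designs~\cite{chardon}. These works do not compare it with the microcanonical complexity. We know of no earlier extensive lower bound on the model-level relative entropy for general constraints.

Here we ask i) what makes the difference extensive, and ii) whether the cancellation found in~\cite{source} is general. Our main result answers the first question for arbitrary real linear constraints on the row sums. If the rows are long enough, an extensive number of independent constraints always suffices. Ensemble non-equivalence does not. The second question has a negative answer, as the Bipartite Configuration Model shows.

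Section~\ref{sec:mdl} fixes the notation, and Section~\ref{sec:main} states the general bound. Section~\ref{sec:app} treats group constraints and two-sided local constraints. The longer proofs are in Appendices~\ref{app:main} and~\ref{app:two}.

\section{The Minimum Description Length principle}\label{sec:mdl}

Let $\G\in\{0,1\}^{n\times m}$, and let $\cc(\G)$ be a vector of constrained quantities. We write $\CC$ for the set of its attainable, or \emph{graphical}, values and $\Omega(\cc)$ for the number of matrices with value $\cc$. The maximum likelihoods of the two models are
\begin{equation}
\mathcal L_{\rm mic}(\G)=\frac1{\Omega(\cc(\G))},\qquad
\Lc(\G)=\sup_\theta\frac{e^{\theta\cdot\cc(\G)}}{\sum_{\G'}e^{\theta\cdot\cc(\G')}} .
\end{equation}
Each model has complexity $\COMP=\ln\sum_\G\mathcal L(\G)$, NML distribution $\bar P=\mathcal L\,e^{-\COMP}$ and description length $\DL=-\ln\bar P$~\cite{shtarkov,grunwald}. In particular $\COMP_{\rm mic}=\ln|\CC|$, and $\cc$ is uniform on $\CC$ under $\bar P_{\rm mic}$.

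The relative entropy between the two ensembles is $\DKL(\cc)=\ln(\mathcal L_{\rm mic}/\Lc)$. Equivalently, $e^{-\DKL(\cc)}$ is the probability that the fitted canonical distribution assigns to the value $\cc$. With $\Delta$ denoting canonical minus microcanonical,
\begin{equation}\label{eq:delta}
\Delta\DL(\cc)=\DKL(\cc)+\Delta\COMP,\qquad \DKL\ge0,\qquad\Delta\COMP\le0 .
\end{equation}
Following~\cite{source}, the two \emph{models} are compared through
\begin{equation}
\DN=\sum_\G\bar P_{\rm mic}(\G)\ln\frac{\bar P_{\rm mic}(\G)}{\bar P_{\rm can}(\G)}=\frac1{|\CC|}\sum_{\cc\in\CC}\Delta\DL(\cc),
\end{equation}
and are called equivalent on the model level if $\DN=o(n)$.

\section{Description length under linear constraints}\label{sec:main}

\subsection{A lower bound for arbitrary constraints on the row sums}

Let $\rr(\G)$ be the vector of row sums, and let
\begin{equation}\label{eq:lin}
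\cc(\G)=A\,\rr(\G),
\end{equation}
where $A$ is a real $k\times n$ matrix of rank $k$. This is the most general linear statistic that is invariant under permutations of the columns of $\G$. It includes totals over overlapping groups of rows, and sums weighted by arbitrary covariates. The two models solved in~\cite{source} correspond to $A=(1,\dots,1)$ and to the identity matrix.

\begin{theorem}\label{thm:main}
There are absolute constants $C$ and $m_0$ such that, for all $m\ge m_0$, all $1\le k\le n$ and every real $k\times n$ matrix $A$ of rank $k$, the constraints~\eqref{eq:lin} satisfy
\begin{equation}
\DN\ \ge\ \gamma k-Cn\,\frac{(\ln\ln m)^2}{\ln m},\qquad
\gamma=1+\ln\frac32+\frac{3\pi}4-\frac{2\pi}{\sqrt3}=0.13406\ldots
\end{equation}
\end{theorem}

No integrality, sparsity or conditioning of $A$ is assumed, and $n$ and $m$ are unrelated. Two consequences are immediate.

First, fix $\kappa>0$. If $k\ge\kappa n$ and $m$ exceeds a constant depending only on $\kappa$, then $\DN\ge0.13\,k$. Second, if $m\to\infty$ at any rate, model-level equivalence requires $k=o(n)$.

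Some condition on $m$ is needed: for $m=1$ and $A$ the identity, both NML distributions are uniform. The theorem concerns the average of $\Delta\DL$, whose sign can depend on $\cc$.

\subsection{Origin of the bound}

Let $a_1,\dots,a_n$ be the columns of $A$, and let $\sigma(s)=1/(1+e^{-s})$. In the canonical model the entries are independent, and those in row $i$ equal $1$ with probability $\sigma(a_i\cdot\theta)$. The dilation $\theta\mapsto\frac32\theta$ maps the model to itself, whatever $A$ is. For a row with log-odds $s$, it multiplies Fisher lengths by $e^{\varphi(s)}$, where
\begin{equation}\label{eq:phi}
\varphi(s)=\ln\frac32+\frac12\ln\frac{\sigma'(3s/2)}{\sigma'(s)}\le\ln\frac32 .
\end{equation}

Suppose that $\DN\le n$ and draw $\cc$ uniformly from $\CC$. We show that the fitted row densities, weighted by their statistical leverage, are then almost uniformly distributed on $[0,1]$, with total weight $k$. The dilation therefore increases the logarithm of the Fisher volume by at least about $k\int_0^1\varphi(\sigma^{-1}(p))\,dp=\gamma k$. This additional volume is counted in the canonical complexity, although it lies away from the data favored by $\bar P_{\rm mic}$.

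The work lies in making this exact up to $o(n)$, since the dimension grows and the maximum-likelihood estimator may be infinite. We use the Wills functional of convex geometry, which Mourtada~\cite{mourtada} identified with the NML normalizer of convex Gaussian models.

\section{Applications to maximum-entropy models}\label{sec:app}

\subsection{Enforcing $k$ group constraints}

\begin{proposition}\label{prop:groups}
Partition the rows into $k$ non-empty groups and constrain the total of each group. As $m\to\infty$, uniformly in $n$ and in the partition,
\begin{equation}
\DN=k\,(\ln\pi-1+o(1)).
\end{equation}
If $m=n\to\infty$ and $k=\lfloor n/\sqrt{\ln n}\rfloor$, then $\DN=o(n)$. Yet for every $\cc$ whose group densities lie in a fixed compact subset of $(0,1)$, one has $\DKL(\cc)/n\to\infty$ and $\Delta\DL(\cc)=o(n)$.
\end{proposition}

\begin{proof}
All quantities are sums over the groups. Consider a group with $V\ge m$ entries, of which $l=pV$ are ones. For $0<l<V$, Stirling's formula gives
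\[
\DKL=\tfrac12\ln[2\pi Vp(1-p)]+O(1/\min(l,V-l)),
\]
and $\DKL=0$ for $l\in\{0,V\}$. Moreover $\COMP_{\rm mic}=\ln(V+1)$ and $\COMP_{\rm can}=\frac12\ln(\pi V/2)+o(1)$~\cite{source}. Averaging over $l$ and using $\int_0^1\ln[p(1-p)]\,dp=-2$ gives the first claim. For the stated densities, the same formulas give $\DKL\ge\frac k2\ln m-O(k)$ and $\Delta\DL=O(k)$.
\end{proof}

For $m\to\infty$, the smallest value of $\DN$ over all $A$ of rank $k$ thus lies between $0.134\,k-o(n)$ and $0.145\,k+o(n)$. The second part of the proposition answers the question of~\cite{source} in the negative: model-level equivalence does not imply ensemble equivalence.

\subsection{Enforcing two-sided local constraints}

We now constrain all row sums $r_i$ and all column sums $q_j$. The canonical model is the Bipartite Configuration Model, whose entries are independent with probabilities $p_{ij}=\sigma(\alpha_i-\beta_j)$. These constraints are not of the form~\eqref{eq:lin}, and they behave differently.

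\begin{theorem}\label{thm:two}
Constrain all row and column sums.

\emph{(a)} For all $n\ge m\ge1$ and every $\cc\in\CC$,
\begin{equation}
\DKL(\cc)-m\left(2+\ln\frac nm\right)\le\Delta\DL(\cc)\le\DKL(\cc).
\end{equation}

\emph{(b)} If $m=\Theta(n)$, then
\begin{equation}\label{eq:38}
\DN=\frac38(n+m)\ln n+O(n\ln\ln n).
\end{equation}
The same expression gives $\Delta\DL(\cc)$ for all $\cc\in\CC$ outside a fraction that vanishes faster than every power of $n$.
\end{theorem}

\begin{proof}[Proof of (a)]
A matrix of the form $g_{ij}=\mathbf 1\{\alpha_i>\beta_j\}$, with distinct parameters, has $\Lc=1$: multiply all parameters by a large factor. We count such matrices by the insertion argument used for acyclic orientations~\cite{kahale}.

If $j$ columns are present, a new row can be inserted in $j+1$ ways that give different matrices. The same holds with rows and columns exchanged. Insert a column and a row alternately, $m$ times, and then insert the remaining rows. This gives
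\[
e^{\COMP_{\rm can}}\ge m!\,(m+1)!\,(m+1)^{n-m}\ge(m+1)^{n+m}e^{-2m}.
\]
Since $|\CC|\le(m+1)^n(n+1)^m$, we get $\Delta\COMP\ge-m(2+\ln(n/m))$. Now apply~\eqref{eq:delta}.
\end{proof}

Part (b) is proved in Appendix~\ref{app:two}. For $m=\Theta(n)$, part (a) says that the two complexities agree up to $O(n)$, whereas for one-sided constraints they differ by $\Theta(n\ln n)$. Nothing is left to cancel the likelihood term.

For example, if the fitted $p_{ij}$ stay bounded away from $0$ and $1$, then $\DKL=\frac12(n+m)\ln n+O(n)$~\cite{barvinok}, and $\Delta\DL$ has the same form. The smaller coefficient in~\eqref{eq:38} arises because a uniformly chosen pair of margins lies close to the boundary of the graphical region. Its row and column sums have canonical variances of order $n^{3/4}$, up to logarithms, instead of $n$.

\section{Conclusion}

For linear constraints on the sums of sufficiently long rows, an extensive number of independent constraints forces the canonical and microcanonical models apart, by at least $0.13$ nats per constraint on average. Non-equivalence of the ensembles is too weak to do this. When both margins of a matrix with comparable sides are constrained, the difference per node diverges, and the microcanonical model gives the shorter description for almost all graphical values.

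We have not determined the best constant in Theorem~\ref{thm:main}, which lies between $\gamma$ and $\ln\pi-1$. We also do not know whether an extensive bound holds for every fixed $m\ge2$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Throughout, $m$ is large and all implied constants are absolute. We may assume $\DN\le n$, since otherwise there is nothing to prove. We draw $\G$ from $\bar P_{\rm mic}$, write $H$ for entropy and $h$ for binary entropy, and set
\[
F=H(\G)+\E\ln\Lc(\G),\qquad\text{so that}\qquad\DN=\COMP_{\rm can}-F .
\]
We use the small parameters
\[
\varepsilon=m^{-1/20},\qquad\delta=\varepsilon^{1/4},\qquad\omega=(\ln m)^{-2}.
\]

\subsection{Preliminaries}

For $\cc$ in the polytope $mA[0,1]^n$, let $\hat p(\cc)$ maximize $\sum_ih(p_i)$ subject to $mAp=\cc$. We use the following standard facts on exponential families with finite support~\cite{bn}.
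\begin{itemize}
\item The map $\hat p$ is continuous, and $\hat p(\cc)$ is a limit of vectors $(\sigma(a_i\cdot\theta))_i$.
\item $\Lc(\G)$ is the probability of $\G$ under independent entries with row densities $\hat p(\cc(\G))$.
\item On the relative interior of a face, call row $i$ \emph{free} if $a_i$ is parallel to the face. Free rows have $\hat p_i=\sigma(a_i\cdot\hat\theta)$, with $\hat\theta$ smooth in $\cc$. The other $\hat p_i$ are frozen at $0$ or $1$.
\end{itemize}
Put $\hat s_i=\sigma^{-1}(\hat p_i)\in[-\infty,\infty]$ and $w_i=m\hat p_i(1-\hat p_i)$.

Choose $k$ rows whose vectors $a_i$ are linearly independent. Their densities can be fitted separately, and the probabilities of the other rows sum to one. Hence $\COMP_{\rm can}$ is at least $k$ times the complexity of $m$ Bernoulli trials, and
\begin{equation}\label{eq:Flow}
F\ge\COMP_{\rm can}-n\ge\tfrac k2\ln m-O(n).
\end{equation}
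On the other hand, $H(\G)\le n\ln(m+1)+m\,\E\sum_ih(r_i/m)$. So
\[
F\le n\ln(m+1)-m\,\E\sum_i\mathrm{kl}(r_i/m\,\|\,\hat p_i),
\]
where $\mathrm{kl}$ is the Bernoulli relative entropy. The Pinsker and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:fit}
\E\sum_i|\hat p_i-r_i/m|=O\big(n\sqrt{\ln m/m}\big).
\end{equation}

\subsection{Distribution of the leverage}

For $a_i\ne0$, an \emph{$i$-run} is a maximal progression $\cc,\cc+a_i,\cc+2a_i,\dots$ contained in $\CC$. Every run has at least $m+1$ points. By maximality, a matrix whose constraint value is $j$ steps from the start of its $i$-run has $r_i\le j$. One that is $j$ steps from the end has $r_i\ge m-j$.

\begin{lemma}\label{lem:runs}
The total number of runs, over all $i$, is at least $k|\CC|/(m+1)$.
\end{lemma}

\begin{proof}
Let $\Lambda=\Z^n\cap\ker A$, and let $V(x)$ be the volume of the image of $[0,x]^n$ in $\R^n/\Lambda$. Slice the cube parallel to $\ker A$. For $\lambda\ge1$, the slice of $[0,\lambda x]^n$ over $\lambda y\in\R^k$ is a dilate of the slice of $[0,x]^n$ over $y$. By convexity it contains a translate of that slice, so its image modulo $\Lambda$ has at least as much volume. Integrating over $y$ gives $V(\lambda x)\ge\lambda^kV(x)$.

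Now split $\R^n$ into unit cubes and record which fractional parts are below $\eta\in[0,1)$. This gives
\[
V(m+1+\eta)=\sum_{S\subseteq\{1,\dots,n\}}\eta^{|S|}(1-\eta)^{n-|S|}\Big|\CC+\sum_{i\in S}\{0,a_i\}\Big| .
\]
So $V(m+1)=|\CC|$. The right derivative at $m+1$ is $\sum_i|(\CC+a_i)\setminus\CC|$, which is the number of runs. By the dilation inequality it is at least $kV(m+1)/(m+1)$.
\end{proof}

For a set $S$ of free rows and $i\in S$, define the \emph{leverage}
\[
\ell_i(S)=w_i\,a_i^{\top}\Big(\sum_{j\in S}w_ja_ja_j^{\top}\Big)^{+}a_i ,
\]
where $+$ denotes the pseudoinverse. It lies in $[0,1]$ and decreases as $S$ grows. Also, $\sum_{i\in S}\ell_i(S)$ is the rank of $(a_i)_{i\in S}$. Let $S^*=\{j:w_j\ge m^{-1/2}\}$ and
\[
\mu(I)=\E\sum_{i\in S^*}\ell_i(S^*)\,\mathbf 1\{\hat p_i\in I\}.
\]

\begin{lemma}\label{lem:lev}
For every interval $I\subseteq[\varepsilon,1-\varepsilon]$, we have $\mu(I)=k|I|+O(\varepsilon n)$.
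\end{lemma}

\begin{proof}
Consider one step $\cc+xa_i$, $0\le x\le1$, of an $i$-run. For $0<x<1$ it stays in the relative interior of one face, on which row $i$ is free. Put $\Sigma=\sum_jw_ja_ja_j^\top$. Differentiating $mA\hat p=\cc+xa_i$ gives
\[
m\,\frac{d\hat p_j}{dx}=w_j\,a_j^\top\Sigma^+a_i .
\]
For $j=i$ this is a leverage, so each step increases $\hat p_i$ by an amount in $[0,1/m]$. For general $j$, Cauchy--Schwarz bounds its modulus by $\sqrt{w_j/w_i}$. Hence $|d\sqrt{w_j}/dx|\le1/(2\sqrt{w_i})$ for free $j$.

If $\hat p_i(\cc)\in[\varepsilon,1-\varepsilon]$, then $w_i\ge\varepsilon m/4$ throughout the step. So every $w_j$ with $j\in S^*(\cc)$ changes by a factor $1+O(m^{-1/5})$. Monotonicity of leverage then gives
\begin{equation}\label{eq:step}
m\,[\hat p_i(\cc+a_i)-\hat p_i(\cc)]\le(1+O(m^{-1/5}))\,\ell_i(S^*),
\end{equation}
with the right side evaluated at $\cc$.

Call an $i$-run \emph{bad} if $\hat p_i\ge\varepsilon$ at its start or $\hat p_i\le1-\varepsilon$ at its end. As $\hat p_i$ is monotone along the run, a bad run has at least $\varepsilon m/2$ points at which every realization satisfies $|\hat p_i-r_i/m|\ge\varepsilon/2$. By~\eqref{eq:fit} and the uniformity of $\cc$, there are $O(|\CC|\,n\,m^{-6/5})$ bad runs in total.

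In every other run, the steps that start with $\hat p_i\in I$ increase $\hat p_i$ by at least $|I|-1/m$ altogether. Summing~\eqref{eq:step} over these steps and using Lemma~\ref{lem:runs}, we obtain $\mu(I)\ge k|I|-O(nm^{-1/5})$. The total mass of $\mu$ is at most $k$. Applying the lower bound to the two parts of $[\varepsilon,1-\varepsilon]\setminus I$ therefore gives the upper bound.
\end{proof}

\subsection{Cells in parameter space}

Let $T=\sigma^{-1}(1-\varepsilon)$ and fix $u\in[0,\omega]$. Call \emph{buffers} those intervals $[u+j\omega,\,u+j\omega+\omega^2)$, $j\in\Z$, that lie in $[-T,T]$. Call \emph{cores} the components of the rest of $[-\infty,\infty]$. Two cores are unbounded.

The \emph{label} $b=(b_1,\dots,b_n)$ of $\cc$ lists the buffer or core that contains each $\hat s_i$. Let $\nu(b)$ be the number of buffers in this list. By averaging, we can choose $u$ so that $\E\nu\le2\omega n$ and no $\hat s_i(\cc)$ is a finite endpoint of an interval. There are $O(\ln^3m)$ intervals, so
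\begin{equation}\label{eq:Hb}
H(b)=O(n\ln\ln m).
\end{equation}

Let $J=J(b)$ be the set of rows for which $b_i$ is bounded. Then $J=\{i:\hat p_i\in I_0\}\subseteq S^*$ for a fixed interval with $[2\varepsilon,1-2\varepsilon]\subseteq I_0\subseteq[\varepsilon,1-\varepsilon]$. Lemma~\ref{lem:lev} gives
\begin{equation}\label{eq:levJ}
\E\sum_{i\in J}\ell_i(S^*)\ge k-O(\varepsilon n).
\end{equation}
For $i\in J$, let $z_i$ be the midpoint of $b_i$, and put $\bar w_i=m\sigma'(z_i)$. Since $|(\ln\sigma')'|\le1$, we have $\bar w_i=(1+O(\omega))w_i$.

Let $\Gamma_b=\{\theta:a_i\cdot\theta\in b_i\text{ for all }i\}$, and consider the linear map $\theta\mapsto(\sqrt{\bar w_i}\,a_i\cdot\theta)_{i\in J}$. Denote its range by $L_b\subseteq\R^J$, the dimension of $L_b$ by $d\le k$, and the orthogonal projection onto $L_b$ by $\Pi$. Let $K_b$ be the closure of the image of $\Gamma_b$.

The set $K_b$ is convex and has diameter at most $\sqrt{mn}$. It contains $X=(\sqrt{\bar w_i}\,\hat s_i)_{i\in J}$, because $\hat p$ is a limit of points of the model and no $\hat s_i$ is a finite endpoint. Define
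\begin{equation}
f_b(\lambda)=\ln\int_{L_b}(2\pi)^{-d/2}e^{-\lambda\dist(y,K_b)^2/2}\,dy ,
\end{equation}
with $f_b=0$ if $d=0$. Steiner's formula~\cite{schneider} gives
\[
e^{f_b(\lambda)}=\sum_{j=0}^dV_j(K_b)\,(2\pi)^{-j/2}\lambda^{-(d-j)/2},
\]
where the intrinsic volumes $V_j$ are non-negative. Hence $f_b$ is a convex non-increasing function of $\ln\lambda$.

\subsection{An upper bound on $F$}

\begin{lemma}\label{lem:up}
$F\le H(b)+\E f_b(\omega)+O(\omega n)$.
\end{lemma}

\begin{proof}
We encode $\G$ with the help of noisy information about $\hat s$.

\emph{Rows outside $J$.} Let $N=S^*\setminus J$. Form $R\subseteq N$ by keeping each element independently with probability $\sqrt\varepsilon$. Put
\[
\tilde\Sigma=\sum_{i\in J}\bar w_ia_ia_i^\top+m\sum_{i\in R}a_ia_i^\top ,\qquad u_j=a_j^\top\tilde\Sigma^+a_j ,
\]
with $u_j=\infty$ if $a_j$ is not in the range of $\tilde\Sigma$. The numbers $u_j$ depend only on $(b,R)$. Let $\mathcal E=\{j\in N:w_ju_j>\delta\}$.

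We bound $|\mathcal E|$ by a leave-one-out argument, as in the theory of leverage sampling~\cite{cohen}. Given $\cc$, the quantity $\ell_j(J\cup R\cup\{j\})$ is independent of the event $j\in R$. So, by~\eqref{eq:levJ},
\[
\sqrt\varepsilon\;\E\sum_{j\in N}\ell_j(J\cup R\cup\{j\})=\E\sum_{j\in R}\ell_j(J\cup R)\le k-\E\sum_{i\in J}\ell_i(S^*)=O(\varepsilon n).
\]
The weights in $\tilde\Sigma$ are at least $w_i/2$. The rank-one update formula therefore gives $\ell_j(J\cup R\cup\{j\})\ge\delta/3$ for $j\in\mathcal E\setminus R$. Thus $\E|\mathcal E|=O(\delta n)$, and
\[
H(R)+H(\mathcal E)=O(\delta n\ln m)=O(\omega n).
\]

\emph{Side information.} Reveal $b$, $R$ and $\mathcal E$. Reveal also $Y=X+Z$, where $Z$ is standard Gaussian in $L_b$, and $Y_i'=\hat s_i+Z_i'$ for $i\in R$, where the $Z'_i$ are independent $\mathcal N(0,1/m)$ variables.

Bound the differential entropy of $Y$ by its cross-entropy with the density proportional to $e^{-\omega\dist(y,K_b)^2/2}$ on $L_b$. Here $\dist(Y,K_b)\le|Z|$, and $Z$ has differential entropy $\frac d2\ln2\pi e$. Each $Y'_i$ carries $O(\ln m)$ nats, since $|\hat s_i|\le2\ln m$ on $S^*$. The mutual information therefore satisfies
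\begin{equation}\label{eq:MI}
I(\G;Y,Y'\mid b,R,\mathcal E)\le\E\big[f_b(\omega)-d/2\big]+O(\omega n).
\end{equation}

\emph{Encoding the rows.} The \emph{excess} of a row is its code length minus the code length under the density $\hat p_j$. There are three cases, and the side information determines which one applies.

(1) $j\in\mathcal E$. Encode $r_j$ uniformly, and then the row uniformly given $r_j$. The excess is at most $\ln(m+1)$.

(2) $j\notin\mathcal E$ and $u_j\le1$. Then $a_j$ is in the span of free rows, so row $j$ is free. The least-squares estimate
\[
\tilde s_j=a_j^\top\tilde\Sigma^+\Big(\sum_{i\in J}\sqrt{\bar w_i}\,Y_ia_i+m\sum_{i\in R}Y_i'a_i\Big)
\]
equals $\hat s_j+\xi$, where $\xi\sim\mathcal N(0,u_j)$ given $(\G,R)$. Encode the row with density $\sigma(\tilde s_j)$. With $\psi(s)=\ln(1+e^s)$, the mean excess given $(\G,R)$ is
\[
\E\big[m\psi(\hat s_j+\xi)-m\psi(\hat s_j)-r_j\xi\big]\le\tfrac12w_j\,\E\big[\xi^2e^{|\xi|}\big]=\tfrac12w_ju_j\big(1+O(\sqrt{u_j})\big).
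\]
Every $j\in J$ falls in this case and has $u_j\le\Pi_{jj}/\bar w_j=O(1/(\varepsilon m))$. These rows contribute at most $d/2+O(\omega n)$ in total. Every other row in this case has $w_ju_j\le\delta$.

(3) $j\notin\mathcal E$ and $u_j>1$. Then $w_j\le\delta$, and $b_j$ tells us whether $\hat p_j\le2\delta/m$ or $\hat p_j\ge1-2\delta/m$. Use the corresponding endpoint as the density. The excess is at most $-m\ln(1-2\delta/m)=O(\delta)$.

The conditional entropy of $\G$ given all the side information is thus at most $-\E\ln\Lc+\E d/2+O(\omega n)$. Adding $H(b)+H(R)+H(\mathcal E)$ and~\eqref{eq:MI} bounds $H(\G)$ and proves the lemma.
\end{proof}

\subsection{A lower bound on the canonical complexity}

\begin{lemma}\label{lem:low}
$\COMP_{\rm can}\ge H(b)+\E f_b(3)+\E\sum_{i\in J}\Pi_{ii}\,\varphi(z_i)-O(\omega n\ln\ln m)$.
\end{lemma}

\begin{proof}
Write $t=3/2$. Call a matrix \emph{compatible} with $b$ if, for every $i$, its row density $r_i/m$ is within $m^{-1/3}$ of the interval $\sigma(tb_i)$. Let $\mathcal S_b$ be the sum of $\Lc$ over the compatible matrices.

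Under $s\mapsto\sigma(ts)$, the images of distinct cores are separated by at least a constant times $\omega^2\varepsilon^{3/2}$, which exceeds $2m^{-1/3}$. The same holds for distinct buffers. So each row sum is compatible with at most one core and at most one buffer. It follows that
\[
\sum_b\omega^{\nu(b)}\mathcal S_b\le(1+\omega)^ne^{\COMP_{\rm can}}.
\]
Jensen's inequality and $\E\nu\le2\omega n$ give
\begin{equation}\label{eq:overlap}
\COMP_{\rm can}\ge H(b)+\E\ln\mathcal S_b-O(\omega n\ln\ln m).
\end{equation}

\emph{Comparison with a Gaussian kernel.} Fix $b$. Let $B(r|s)$ be the binomial probability of $r$ with parameters $m$ and $\sigma(ts)$, set to zero if $|r/m-\sigma(ts)|>m^{-1/3}$. By Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\sum_rB(r|s)\ge1-m^{-1/3}.
\end{equation}
For $i\in J$, put $w_i'=m\sigma'(tz_i)\ge m^{9/10}$. Put $g(y)=(2\pi)^{-1/2}e^{-\lambda y^2/2}$, where $\lambda=1+C_1\omega$ and $C_1$ is a large absolute constant. We claim that there are functions $\kappa_i(y|r)\ge0$ with $\int\kappa_i(y|r)\,dy\le1+O(\omega)$ such that
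\begin{equation}\label{eq:kernel}
g\big(y-t\sqrt{w_i'}\,s\big)\le\sum_r\kappa_i(y|r)\,B(r|s)\qquad(y\in\R,\ s\in b_i).
\end{equation}

To prove this, write $x=t\sqrt{w'_i}\,s$ and $r(y)=\lfloor m\sigma(y/\sqrt{w_i'})\rfloor$. Let $W$ be the set of points within $\ln m$ of the interval $t\sqrt{w_i'}\,b_i$. On $W$, the function inside the floor has derivative $(1+O(\omega))\sqrt{w_i'}$. For $|y-x|\le\ln m$, we therefore have
\[
r(y)-m\sigma(ts)=(1+O(\omega))\sqrt{w_i'}\,(y-x)+O(1).
\]
Stirling's formula then gives $g(y-x)\le(1+C_2\omega)\sqrt{w_i'}\,B(r(y)|s)$, with $C_2$ absolute.

To cover the remaining $y$, let $g^*(y)=\sup_{s\in b_i}g(y-x)\mathbf 1\{|y-x|>\ln m\}$. Its integral is $O(\omega)$. In view of~\eqref{eq:cheb}, the choice
\[
\kappa_i(y|r)=(1+C_2\omega)\sqrt{w_i'}\;\mathbf 1\{y\in W,\ r(y)=r\}+2g^*(y)
\]
proves the claim.

\emph{Dilation.} Set $s=a_i\cdot\theta$ with $\theta\in\Gamma_b$. Multiply~\eqref{eq:kernel} over $i\in J$ and~\eqref{eq:cheb} over $i\notin J$. Then take the supremum over $\theta$ and integrate over $y\in\R^J$. With $M=\operatorname{diag}(e^{\varphi(z_i)})_{i\in J}$, so that $t\sqrt{w_i'}=M_{ii}\sqrt{\bar w_i}$, we get
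\[
\int_{\R^J}(2\pi)^{-|J|/2}e^{-\lambda\dist(y,MK_b)^2/2}\,dy\le e^{O(\omega n)}\sum_{\rr}\sup_{\theta\in\Gamma_b}\prod_{i=1}^nB(r_i|a_i\cdot\theta)\le e^{O(\omega n)}\mathcal S_b .
\]
The last step holds because $t\theta$ is a canonical parameter.

On the left, the directions orthogonal to $ML_b$ contribute $\lambda^{-(|J|-d)/2}=e^{-O(\omega n)}$. Within $ML_b$, substitute $y=My'$ and use $\lambda\|M\|^2\le3$. If the columns of $U$ form an orthonormal basis of $L_b$, this gives
\[
\ln\mathcal S_b\ge f_b(3)+\tfrac12\ln\det(U^\top M^2U)-O(\omega n).
\]
By Cauchy--Binet, the determinant is $\sum_S\det(U_S)^2\prod_{i\in S}M_{ii}^2$, where $S$ runs over the $d$-subsets of $J$. The numbers $\det(U_S)^2$ form a probability distribution under which $i\in S$ has probability $\Pi_{ii}$. Jensen's inequality gives $\frac12\ln\det(U^\top M^2U)\ge\sum_i\Pi_{ii}\varphi(z_i)$. Insert this in~\eqref{eq:overlap}.
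\end{proof}

\subsection{Combining the bounds}

Lemmas~\ref{lem:up} and~\ref{lem:low} give
\begin{equation}\label{eq:final}
\DN\ge\E\sum_{i\in J}\Pi_{ii}\varphi(z_i)-\E[f_b(\omega)-f_b(3)]-O(\omega n\ln\ln m).
\end{equation}

Consider the second term. For $x_0\in K_b$, we have $\dist(y,K_b)^2\ge\frac12|y-x_0|^2-mn$. Hence $f_b(1/m)\le\frac k2\ln m+O(n)$. Lemma~\ref{lem:up}, \eqref{eq:Flow} and~\eqref{eq:Hb} give $\E f_b(\omega)\ge\frac k2\ln m-O(n\ln\ln m)$. By convexity in $\ln\lambda$,
\[
\E[f_b(\omega)-f_b(3)]\le\frac{\ln(3/\omega)}{\ln(m\omega)}\,\E[f_b(1/m)-f_b(\omega)]=O\Big(n\frac{(\ln\ln m)^2}{\ln m}\Big).
\]

For the first term, note that $\Pi_{ii}\ge(1-O(\omega))\ell_i(S^*)$ and $\sum_i\Pi_{ii}\le k$. Together with~\eqref{eq:levJ}, these give
\[
\E\sum_{i\in J}|\Pi_{ii}-\ell_i(S^*)|=O(\omega n).
\]
The function $\varphi$ is Lipschitz, so its supremum norm and total variation on $[-T,T]$ are $O(\ln m)$. Using Lemma~\ref{lem:lev} and integration by parts,
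\[
\E\sum_{i\in J}\Pi_{ii}\varphi(z_i)=\int_{I_0}\varphi(\sigma^{-1}(p))\,\mu(dp)+O(\omega n\ln m)=k\int_0^1\varphi(\sigma^{-1}(p))\,dp+O(n/\ln m).
\]

It remains to evaluate the integral. With $v=p(1-p)$,
\[
e^{\varphi}=\frac{\frac32\,v^{1/4}}{p^{3/2}+(1-p)^{3/2}}=\frac{\frac32\,v^{1/4}}{(1+2\sqrt v)^{1/2}(1-\sqrt v)} .
\]
The substitution $2\sqrt v=\sin y$ and an integration by parts give
\[
\int_0^1\ln(1+2a\sqrt v)\,dp=\frac{\pi/2-\sqrt{1-a^2}\arccos a}{a}-1\qquad(-1<a\le1,\ a\ne0).
\]
Taking $a=1$ and $a=-\frac12$, and using $\int_0^1\ln v\,dp=-2$, we find $\int_0^1\varphi(\sigma^{-1}(p))\,dp=\gamma$. Substituting in~\eqref{eq:final} proves Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem~\ref{thm:two}(b)}\label{app:two}

The notation of this appendix is independent of the previous one. Implied constants may depend on the bounds on $m/n$. A \emph{line} is a row or a column, and $N=n+m$ is the number of lines. For the fitted canonical distribution, let $v_{ij}=p_{ij}(1-p_{ij})$. Let $\tau_l$ be the variance of the sum of line $l$, and let $\bar\tau$ be the mean of the $\tau_l$.

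\subsection{Two auxiliary estimates}

The connection between $\DKL$ and these variances is familiar from~\cite{barvinok,covariance}. We need crude bounds that remain valid near the boundary.

\begin{lemma}\label{lem:aux}
For every $\cc\in\CC$, we have $\DKL\le\frac N2\ln(1+\bar\tau)+O(n)$. If $N'$ lines have $\tau_l\ge\tau\ge\sqrt n$, then $\DKL\ge\frac{N'}2\ln\tau-O(n)$.
\end{lemma}

\begin{proof}
For the upper bound we adapt Gurvits's capacity method~\cite{gurvits}. A real polynomial is \emph{stable} if it has no zero at which all variables lie in the open upper half-plane. Each of the following operations preserves stability, unless it gives zero:
\begin{itemize}
\item extracting the coefficient of a power of one variable;
\item giving a variable a real value, or rescaling it by a positive factor;
\item multiplying each coefficient by $e^{-x^2/\rho}$, where $\rho>0$ and $x$ is the exponent of a chosen variable.
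\end{itemize}
The last statement follows from~\cite[Theorem 1.8]{bb}, applied to Laguerre's multiplier sequence $(e^{-x^2/\rho})_{x\ge0}$.

The polynomial $\prod_{ij}(p_{ij}z_i+(1-p_{ij})z_{n+j})$ is stable. It generates the law of the vector $(r_1,\dots,r_n,n-q_1,\dots,n-q_m)$. The mean $x^*$ of this vector is integral, and the coefficient at $x^*$ is $e^{-\DKL}$.

Put $\rho=1+\bar\tau$. Define $\Phi_l$ by extracting the coefficient of $z_1^{x_1^*}\cdots z_l^{x_l^*}$, and weighting the remaining monomials by $\prod_{l'>l}e^{-(x_{l'}-x^*_{l'})^2/\rho}$. Let
\[
C_l=\inf_{z>0}\ \Phi_l(z)\prod_{l'>l}z_{l'}^{-x^*_{l'}} .
\]
Then $C_N=e^{-\DKL}$, and Jensen's inequality gives $C_0\ge e^{-N\bar\tau/\rho}\ge e^{-N}$.

In $\Phi_{l-1}$, fix positive values for the variables after $z_l$, and omit the weight belonging to $z_l$. The resulting polynomial in $z_l$ is real-rooted, so its coefficients $f_x\ge0$ are log-concave without internal zeros. If $C_{l-1}>0$, then $f_{x_l^*}>0$, and some $z_l>0$ satisfies $f_xz_l^{x-x_l^*}\le f_{x_l^*}$ for all $x$. Restoring the weight gives
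\[
C_{l-1}\le C_l\sum_{x\in\Z}e^{-x^2/\rho}\le(1+\sqrt{\pi\rho})\,C_l .
\]
Induction proves the upper bound.

For the lower bound, Fourier inversion gives
\[
e^{-\DKL}\le\int_{[-\pi,\pi]^N}\exp\Big(-\sum_{ij}v_{ij}[1-\cos(y_i-y_{n+j})]\Big)\frac{dy}{(2\pi)^N}.
\]
Let each of the $N'$ lines $l$ point independently to a crossing line $l^+$, with probability equal to the variance of their common entry divided by $\tau_l$. The sum in the exponent is at least $\frac\tau2\,\E\sum_l[1-\cos(y_l-y_{l^+})]$. By H\"older's inequality, the logarithm of the integral is at most the mean of the corresponding logarithms for fixed pointers.

Delete one pointer from each cycle. The remaining pointers form a forest, so the integral factorizes, with one factor $O(\tau^{-1/2})$ per pointer. There are at most $Nn^{-1/4}$ cycles longer than $n^{1/4}$. A given line lies on a shorter cycle with probability at most $n^{1/4}/(4\tau)$. Hence $O(n^{3/4})$ pointers are deleted on average, and the lower bound follows.
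\end{proof}

\subsection{Variances at typical margins}

Let $P_0$ be the law under which all $r_i\in\{0,\dots,m\}$ and $q_j\in\{0,\dots,n\}$ are independent and uniform. The number of outdegree sequences of orientations of a graph equals its number of forests~\cite{kw}. Applying this to the complete bipartite graph and counting only spanning trees gives $|\CC|\ge m^{n-1}n^{m-1}$. The uniform law on $\CC$ is therefore at most $O(n^2)P_0$.

Call an event \emph{negligible} if its probability vanishes faster than every power of $n$. It suffices to check this under $P_0$.

Put $\eta=\ln n/\sqrt n$. Let $\mathcal A$ be the event that the empirical distribution functions of the $r_i/m$ and of the $q_j/n$ are both within $\eta$ of the uniform one. Its complement is negligible by the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{massart}.

\emph{Upper bound.} Put $x_i=r_i/m-\frac12$ and $y_j=q_j/n-\frac12$. The fitted matrix $(p_{ij})$ has the observed margins, so
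\[
\sum_{ij}\big|p_{ij}-\mathbf 1\{x_i+y_j>0\}\big|\,|x_i+y_j|=\sum_{ij}(x_i+y_j)_+-m\sum_ix_i(x_i+\tfrac12)-n\sum_jy_j(y_j+\tfrac12).
\]
On $\mathcal A$, the right side is $nm(\frac16-\frac1{12}-\frac1{12}+O(\eta))=O(\eta n^2)$. Only $O(\sqrt\eta\,n^2)$ pairs have $|x_i+y_j|\le\sqrt\eta$. Since $v_{ij}\le\min(p_{ij},1-p_{ij})$, we get $\sum_{ij}v_{ij}=O(\sqrt\eta\,n^2)$. That is,
\begin{equation}\label{eq:tauup}
\bar\tau=O\big(n^{3/4}\sqrt{\ln n}\big).
\end{equation}

\emph{Lower bound.} Consider the slack in the Gale--Ryser inequalities,
\[
g(t)=\sum_j\min(q_j,t)-(\text{sum of the $t$ largest }r_i),\qquad t=0,\dots,n .
\]
It behaves like an integrated random walk, as in the enumeration of graphic sequences~\cite{balister}. On $\mathcal A$, its increments are $O(\eta n)$.

We first show that, on $\mathcal A$, every column $j$ of a graphical pair of margins satisfies
\begin{equation}\label{eq:slack}
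g(q_j)\le O(\ln n)\,\tau_{n+j}(\tau_{n+j}+\eta n).
\end{equation}
We argue with finite parameters $\alpha,\beta$; boundary values of $\cc$ follow by taking limits. Put
\[
u=\beta_j,\qquad a=\sum_ie^{-|\alpha_i-u|},\qquad b=\sum_{j'}e^{-|\beta_{j'}-u|},\qquad t=\#\{i:\alpha_i>u\}.
\]
Then $a\le4\tau_{n+j}$ and $|t-q_j|\le a$. Bound $\min(q_{j'},t)$ by $t$ if $\beta_{j'}\le u$, and by $q_{j'}$ otherwise. This gives
\[
g(t)\le\sum_{\alpha_i>u\ge\beta_{j'}}(1-p_{ij'})+\sum_{\alpha_i\le u<\beta_{j'}}p_{ij'}\le ab .
\]

The function $\beta\mapsto\sum_i\sigma(\alpha_i-\beta)$ has derivative at most $e^{|\beta-u|}a$ in modulus. So the columns with $\beta_{j'}-u\in[l,l+1)$ have sums in an interval of length $e^{|l|+1}a$. On $\mathcal A$, there are $O(e^{|l|}a+\eta n)$ such columns. Summing over integers $|l|\le\ln n$, and noting that the other columns contribute $O(1)$ to $b$, gives $b=O(\ln n)(a+\eta n)$. Since $g(q_j)\le g(t)+O(\eta na)$, we obtain~\eqref{eq:slack}.

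Next, call column $j$ \emph{tight} if $|g(q_j)|\le n^{3/2}/\ln^7n$. We claim that it is negligible for $\mathcal A$ to hold with at least $n/\ln n$ tight columns. Let $\nu=\lceil\ln n\rceil$. Call an ordered $\nu$-tuple of columns \emph{spread} if the following two conditions hold:
\begin{itemize}
\item their sums, sorted as $t_1<\dots<t_\nu$, are at least $n/\ln^3n$ apart;
\item each window $(t_{l-1},t_l]$ contains the sums of at least $m/(2\ln^3n)$ other columns.
\end{itemize}
On $\mathcal A$, the first condition implies the second, and each chosen column excludes only $O(n/\ln^3n)$ others. On the event in question there are thus at least $(n/(2\ln n))^\nu$ spread tuples of tight columns.

Now work under $P_0$ and fix a tuple. Condition on all row sums, on the column sums in the tuple, and on which window or outer interval contains each other $q_j$. This determines whether the tuple is spread. The $\nu-1$ differences $g(t_l)-g(t_{l-1})$ are then independent. Each is a constant plus the sum of the independent uniform variables in its window.

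A sum of $M$ independent uniform variables on $L$ consecutive integers has atoms of size $O(1/(L\sqrt M))$. For a spread tuple this is $O(n^{-3/2}\ln^{9/2}n)$. So all its columns are tight with conditional probability at most $(C\ln^{-5/2}n)^{\nu-1}$, for some constant $C$. By Markov's inequality, the event in question has probability at most
\[
\frac{m^\nu\,(C\ln^{-5/2}n)^{\nu-1}}{(n/(2\ln n))^\nu}=\exp\big[-(\tfrac32+o(1))\ln n\,\ln\ln n\big],
\]
which proves the claim.

By~\eqref{eq:slack}, a column that is not tight has variance at least a constant times $n^{3/4}/\ln^4n$. The same argument applies to the rows after transposition. Outside a negligible set, this variance bound therefore holds for all but $O(n/\ln n)$ lines. Lemma~\ref{lem:aux} and~\eqref{eq:tauup} then give
\[
\DKL(\cc)=\tfrac38N\ln n+O(n\ln\ln n).
\]
On the negligible set, we use $0\le\DKL\le nm\ln2$. Finally, $\Delta\COMP=O(n)$ by part (a), transposing if $m>n$. Both assertions of (b) follow from~\eqref{eq:delta}. \qed

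\end{document}
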